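# The Worst-Case Rate of Entropy Balancing on a Representation Is Logarithmic, and Noise Features Improve It

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy balancing is used in observational studies to remove covariate imbalance without creating extreme weights. Zeng et al. (2020) apply it to a learned representation and claim consistency for the average treatment effect. We determine the best rate that can accompany this guarantee. Assume strict overlap and a representation of fixed dimension that converges in mean square to a nondegenerate limit. Balance each treatment group to the pooled mean of the representation and of $k=o(N)$ additional Gaussian noise features. The Euclidean norm $r$ of a group's weights then satisfies
$$r\log N+kr^2\le\Gamma+o_p(1),$$
where $\Gamma$ is an explicit functional of the propensity score distribution. This constant is sharp for every such distribution and every such $k$. Under a homoscedastic linear outcome model, with features computed without the sample's outcomes, the worst-case standard error therefore has order $1/(\log N+\sqrt k)$ whenever $\Gamma>0$. For each $p>1$ we also give a fixed population, with correct outcome and logistic models and all moments finite, in which ordinary entropy balancing converges more slowly than $(\log N)^{-p}$.

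## 1 INTRODUCTION

Observational studies in medicine and policy compare groups that differ before treatment. Weighting can remove these differences, at a cost in variance: a few large weights make the estimate depend on a few noisy outcomes. Entropy balancing (EB) matches feature means exactly and keeps the weights as close to uniform as possible in Kullback–Leibler (KL) divergence (Hainmueller, 2012).

Zeng et al. (2020) give this divergence a second role. They learn a representation by penalizing the entropy of its EB weights, and then use those weights to estimate the average treatment effect (ATE). One motivation is to avoid the extreme values of inverse probability weights. Their Theorem 2 asserts consistency when either the outcome means or the logit of the propensity score is linear in the representation. It gives no rate.

We show that the usual rate $N^{-1/2}$ cannot be added, even when both models hold and the inverse probability weights are bounded. Putting weight $r$ on one unit costs about $r\log N$ in entropy. If that unit has a feature of size about $\log N$, this can be the cheapest way to remove a fixed imbalance. The rate improves when the representation is padded with features that carry no information.

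Our results assume strict overlap and a representation of fixed dimension with a nondegenerate mean-square limit. We make three contributions. (i) We find the exact worst-case size of the EB weights, including the constant, for every propensity distribution and any number $k=o(N)$ of Gaussian noise features. (ii) We prove that balancing these features is asymptotically equivalent to adding the penalty $(k/2)\|w\|^2$ to the entropy. (iii) We construct a fixed population in which EB is logarithmically slow, although its representation has the least entropy among all those that make the outcome model correct.

## 2 BACKGROUND

### 2.1 Setup and Assumptions

We observe $N$ independent copies $(X_i,T_i,Y_i)$ of covariates, a binary treatment and an outcome $Y=Y(T)$. The estimand is $\tau=E\{Y(1)-Y(0)\}$. Write
$$e_t(x)=\Pr(T=t\mid X=x),\qquad e=e_1,\qquad S=\operatorname{logit}e,\qquad \alpha_t=\Pr(T=t).$$
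Let $P$ be the law of $X$ and $P_t$ its law in group $t$, so that $\rho_t=dP/dP_t=\alpha_t/e_t$. We write $Qg=\int g\,dQ$. Both $\|\cdot\|$ (for weights) and $|\cdot|$ (for features) are Euclidean norms.

**Assumption 1 (Ignorability and strict overlap).** $\{Y(0),Y(1)\}\perp T\mid X$. The law of $(X,T)$ does not depend on $N$, and $\eta\le e\le1-\eta$ for some $\eta>0$.

**Assumption 2 (Stable representation).** The features $\Phi_1,\dots,\Phi_N\in\mathbb R^m$ may depend on the whole sample, and $m$ is fixed. For some $\Phi\in L^2(P)$ with nonsingular covariance,
$$\frac1N\sum_i|\Phi_i-\Phi(X_i)|^2=o_p(1).$$

We treat two cases together. In the *general case* nothing more is assumed, and $\mathcal C$ denotes the constant functions. In the *logistic case* $S(X_i)$ is one coordinate of $\Phi_i$, and $\mathcal C=\operatorname{span}\{1,S\}$.

Let $G_1,\dots,G_N\sim\mathcal N(0,I_k)$ be independent of each other, of the data and of the features. Ordinary EB has $k=0$. For a group $t$ of size $n$, put $\mathbb H(z)=\sum_{T_i=t}z_i\log(nz_i)$. Its weights are
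$$w^t=\arg\min_{z\ge0}\Big\{\mathbb H(z):\ \sum_{T_i=t}z_i(1,\Phi_i,G_i)=(1,\bar\Phi,\bar G)\Big\},\tag{1}$$
where bars denote means over all $N$ units. For $k=0$, this is the program behind the dual (6) of Zeng et al. and the one used in their proof of double robustness. Their displayed primal (4) omits the pooled target; we do not study that variant.

With linear outcome heads, exact balance cancels the regression terms in their estimator (8). What remains is
$$\hat\tau=\sum_{T_i=1}w_i^1Y_i-\sum_{T_i=0}w_i^0Y_i.$$
Let $f_t(x)=E\{Y(t)\mid X=x\}$. By the *linear outcome model* we mean that $f_t(X_i)$ is affine in $\Phi_i$, that $Pf_t^2$ is bounded, that $\operatorname{Var}(Y\mid X,T)=\sigma^2>0$, and that the features are computed without the sample's outcomes. Given the covariates, treatments and all features, $\hat\tau$ then has mean $N^{-1}\sum_i(f_1-f_0)(X_i)=\tau+O_p(N^{-1/2})$ and standard error
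$$\sigma\big(\|w^0\|^2+\|w^1\|^2\big)^{1/2}.\tag{2}$$

### 2.2 Related Work

**Entropy balancing** Zhao and Percival (2017) proved double robustness and local efficiency for the effect on the treated. Chan et al. (2016), Wang and Zubizarreta (2020) and Källberg and Waernbaum (2023) developed root-$N$ theory for balancing estimators. That theory concerns regular situations, in which the weights have a square-integrable limit that itself balances the features. Assumptions 1 and 2 do not imply this. In particular, a logistic model does not make the ATE weights $1/e_t$ log-linear.

**Concentration of weights** An entropy-minimizing sequence can converge to a law that violates its moment constraints (Csiszár, 1984). Chatterjee (2017) studies a related localization on a single coordinate. The closest statistical results concern empirical likelihood. Under misspecification it can lose root-$N$ convergence (Schennach, 2007), and its weights can degenerate (Ghosh and Chaudhuri, 2019). In that literature exponential tilting is the stable alternative. We know of no earlier sharp worst-case rate or constant for it under strict overlap.

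**Representations and noise** Clivio et al. (2026) study representations that optimize overlap and connect them to prognostic scores. Our slow example is a prognostic score. Random predictors are known to imitate ridge regression in minimum-norm least squares (Kobak et al., 2020). There the noise adds variables, whereas here it adds constraints. Our proof uses the idea that vectors in a random kernel must be spread out (Kashin, 1977; Garnaev and Gluskin, 1984).

## 3 THE RATE OF ENTROPY BALANCING

### 3.1 A Divergence That Governs Extreme Weights

The KL divergence does not satisfy the triangle inequality. Our constant is the size of its failure:
$$\Gamma_t=\mathrm{KL}(P\|P_t)-\inf_Q\big\{\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P_t)\big\},\tag{3}$$
where $Q$ ranges over laws with $Qc=Pc$ for all $c\in\mathcal C$.

Here is the intuition. Suppose the bulk of the weights turns $P_t$ into $Q$, while one unit has weight $r$. The Pythagorean identity of Csiszár (1975) suggests
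$$\mathrm{KL}(P\|P_t)\approx\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P_t)+r\log N.$$
The heavy unit also creates a noise imbalance of length about $\sqrt k\,r$. When the bulk cancels it, each divergence on the right gains $kr^2/2$. This suggests $r\log N+kr^2\le\Gamma_t$.

Computing $\Gamma_t$ takes a convex minimization in at most two variables. Define
$$\varphi(u)=\max_{y>0}(1-y)(\log y-u)=\frac{(W-1)^2}{W},\qquad\text{where }W+\log W=1-u.$$
The Lambert function $W$ enters similarly in the Jeffreys centroid (Nielsen, 2013).

**Proposition 1.** *Under Assumption 1,*
$$\Gamma_t=\min_{c\in\mathcal C}P\varphi(c-\log\rho_t),$$
*and the infimum in (3) is attained by a law $Q_t$ with $\log(dQ_t/dP_t)$ bounded. In the general case, $\Gamma_t>0$ if and only if $e(X)$ is nonconstant. In the logistic case, $\Gamma_t>0$ if and only if the law of $e(X)$ has at least three support points.*

### 3.2 Theoretical Properties

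All proofs are in the Supplementary Materials. We first identify the effect of the noise. Define the ridge-penalized weights, which do not use $G$, by
$$a^t=\arg\min_{z\ge0}\Big\{\mathbb H(z)+\tfrac k2\|z\|^2:\ \sum_{T_i=t}z_i(1,\Phi_i)=(1,\bar\Phi)\Big\}.\tag{4}$$

**Theorem 1 (Noise as a ridge penalty).** *Under Assumptions 1 and 2 with $k=o(N)$, programs (1) and (4) have positive solutions with probability tending to one, and $\sqrt k\,\|w^t-a^t\|=o_p(1)$.*

**Theorem 2 (Rate).** *Under the same conditions, for $t=0,1$,*
$$\|w^t\|\log N+k\|w^t\|^2\le\Gamma_t+o_p(1).$$
*If $\Gamma_t>0$, it follows that $\|w^t\|\le(1+o_p(1))r_t$, where*
$$r_t=\frac{2\Gamma_t}{\log N+\sqrt{\log^2N+4k\Gamma_t}}.$$

Under the linear outcome model, (2) gives $\hat\tau-\tau=O_p\{1/(\log N+\sqrt k)\}$. The noise begins to matter when $k$ has order $\log^2N$.

Consider the general case with $\alpha_1=1/2$, and let $\mathrm{JSD}=\frac12\sum_t\mathrm{KL}(P_t\|P)$ be the Jensen–Shannon divergence emphasized by Zeng et al. Since $\varphi(u)\sim u^2/4$ at zero, we have $\Gamma_t\sim\operatorname{Var}e(X)\sim\mathrm{JSD}/2$ as $\sup|e-1/2|\to0$. For weak confounding and $k=0$, the bound on the standard error is thus approximately $\sigma\,\mathrm{JSD}/(\sqrt2\log N)$.

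## 4 EXAMPLES

### 4.1 The Constant Cannot Be Improved

Both examples enlarge $X$ by independent covariates. This changes neither the law of $e(X)$ nor $\Gamma_t$.

**Theorem 3 (Sharpness).** *Fix a propensity distribution satisfying Assumption 1 with $\Gamma_0,\Gamma_1>0$, a sequence $k=o(N)$, and $\varepsilon>0$. Take $m=2$ in the general case and $m=3$ in the logistic case.*

*(a) There are features satisfying Assumption 2, computed from the sample's covariates and treatments, such that with probability tending to one*
$$\max_iw_i^t\ge(1-\varepsilon)r_t\quad\text{for both }t=0,1.\tag{5}$$

*(b) There are nonrandom maps $\Phi^{(N)}$ such that $\Phi_i=\Phi^{(N)}(X_i)$ satisfies Assumption 2 and the probability of (5) has a positive lower limit. For $k=0$, every moment of $\Phi^{(N)}(X)$ is bounded in $N$.*

Outcomes that are pure noise satisfy the linear outcome model for these features. Hence $\sigma(r_0^2+r_1^2)^{1/2}$ is asymptotically the smallest bound on the standard error that holds with probability tending to one for every stable representation.

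### 4.2 A Fixed Population with Both Models Correct

The features in Theorem 3 change with $N$. Almost the same rate occurs when nothing changes.

**Theorem 4 (Fixed population).** *Fix $p>1$ and a propensity distribution satisfying Assumption 1 with at least three support points. Let $V$ be an independent standard exponential covariate. There is a bounded function $g$ of $e(X)$ such that, for*
$$f_0=S,\qquad f_1=g+V^p,\qquad\Phi_i=(f_0(X_i),f_1(X_i)),$$
*and independent $\mathcal N(0,\sigma^2)$ outcome errors, the following hold.*

*(a) For $k=0$, $1/\max_iw_i^1=O_p\{(\log N)^p\}$. Moreover, $(\log N)^{p'}|\hat\tau-\tau|\to\infty$ in probability for every $p'>p$.*

*(b) For $k\to\infty$ with $k=o(N)$, $\hat\tau-\tau=O_p(k^{-1/2})$.*

Both models in Theorem 2 of Zeng et al. are correct here. All moments are finite, and the propensity score may be arbitrarily close to $1/2$.

Any representation in which $f_0$ and $f_1$ are linear imposes at least the balance constraints of this $\Phi$. In every sample, therefore, $\Phi$ minimizes the entropy penalty among such representations. The penalty never prefers the padded representation, although padding improves the rate from logarithmic to nearly root-$N$.

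## 5 CONCLUSIONS

For stable representations of fixed dimension under strict overlap, the worst-case norm of the EB weights is determined by $r\log N+kr^2=\Gamma_t$ whenever $\Gamma_t>0$. Low entropy alone is thus a weak guarantee of precision.

The lower bounds concern the EB estimator, not all estimators. Lemma 1 below gives feasible weights of norm $O_p(N^{-1/2})$. Minimizing the norm under the same constraints, as in Zubizarreta (2015), therefore gives root-$N$ accuracy under the linear outcome model. We have not analyzed the training algorithm of Zeng et al. Representations of growing dimension also remain to be studied.

# Supplementary Materials

## THEOREM PROOFS

We fix a group $t$ and usually omit it from the notation. Sums run over its $n$ units, and $n/N\to\alpha_t$. "With high probability" means with probability tending to one. Put
$$Z_i=(1,\Phi_i,G_i),\qquad\mathcal O(z)=\mathbb H(z)+\tfrac k2\|z\|^2,\qquad D(z\|y)=\sum_i\Big(z_i\log\frac{z_i}{y_i}-z_i+y_i\Big).$$
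Each term of $D$ is at least $(\sqrt{z_i}-\sqrt{y_i})^2$. For vectors of bounded total mass, $D\to0$ therefore implies $\sum_i|z_i-y_i|\to0$.

Since $z_i\log(nz_i)\ge-1/n$, we also have
$$\sum_{z_i>u}z_i\le\frac{\mathbb H(z)+1}{\log(nu)}\qquad(u>1/n).\tag{6}$$

We use three standard Gaussian facts.

* **(G1)** A $k\times s$ standard Gaussian matrix, $s\le k$, has least singular value at least $\sqrt k-\sqrt s-u$ with probability at least $1-\exp(-u^2/2)$ (Davidson and Szarek, 2001).
* **(G2)** If two Gaussian processes have the same mean function and the first has smaller increment variances, then it has the smaller expected supremum (Sudakov–Fernique; Vitale, 2000).
* **(G3)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

**Proof of Proposition 1.** The function $y\mapsto(1-y)(\log y-u)$ is strictly concave, with maximizer $y(u)=1/W$. Hence $\varphi$ is convex, with continuous derivative $y(u)-1$. It is nonnegative and vanishes only at zero. Taking $y=2$ and $y=1/2$ shows that it grows at least linearly in $|u|$. Substituting $x=\rho y$ gives
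$$(\rho-x)(\log x-c)\le\rho\,\varphi(c-\log\rho)\qquad(\rho,x>0,\ c\in\mathbb R).\tag{7}$$

Let $Q$ be admissible in (3) with both divergences finite, and let $x=dQ/dP_t$. For $c\in\mathcal C$,
$$\mathrm{KL}(P\|P_t)-\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P_t)=P_t\{(\rho-x)(\log x-c)\}\le P\varphi(c-\log\rho).$$
The right side is coercive on the finite-dimensional subspace $\mathcal C$ of $L^1(P)$, so it has a minimizer $c^*$. Put $y^*=y(c^*-\log\rho)$, whose logarithm is bounded. The first-order condition is $P\{(y^*-1)c\}=0$ for all $c\in\mathcal C$. Thus $Q_t=y^*P$ is admissible and attains equality.

Finally, $\Gamma_t=0$ exactly when $\log\rho_t\in\mathcal C$ almost surely. Up to a constant, $\log\rho_t=\log\{1+\exp(\pm S)\}$, which is strictly monotone and strictly convex in $S$. This gives both positivity criteria. ∎

**Lemma 1.** *Under the conditions of Theorem 1, the following hold with high probability, with or without the noise coordinates in $Z_i$.*

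*(a) For a constant $c_0>0$ and all $\theta$, $n^{-1}\sum_i|\langle\theta,Z_i\rangle|\ge c_0|\theta|$.*

*(b) There is $v>0$ with $\sum_iv_iZ_i=\bar Z$ and $\max_i|nv_i-\rho(X_i)|=o_p(1)$.*

*(c) If $b\ge0$ and $|\sum_ib_iZ_i-\bar Z|=o_p(1)$, there is $b'\ge0$ with $\sum_ib_i'Z_i=\bar Z$, $\mathbb H(b')\le\mathbb H(b)+o_p(1)$ and $\|b'\|^2\le\|b\|^2+O_p(1/N)$.*

**Proof.** (a) Let $Z^\circ=(1,\Phi(X),G)$ and split $\theta=(\theta_0,\theta_1,\theta_2)$ accordingly. By independence and symmetry of $G$,
$$E\{|\langle\theta,Z^\circ\rangle|\mid T=t\}\ge\max\big\{P_t|\theta_0+\langle\theta_1,\Phi\rangle|,\ \sqrt{2/\pi}\,|\theta_2|\big\}\ge2c_0|\theta|.$$
Such a $c_0$ exists because $\Phi$ has nonsingular covariance and $P_t$ is equivalent to $P$.

By symmetrization and contraction (Ledoux and Talagrand, 1991), the empirical version deviates from this mean by $O_p(\sqrt{(1+k)/N})$, uniformly over unit vectors $\theta$. By Assumption 2, replacing $Z_i^\circ$ with $Z_i$ changes it by a further $o_p(1)$.

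(b) By (a), the support function of the convex set $\{\sum_i\delta_iZ_i:\max_i|\delta_i|\le1/n\}$ is at least $c_0|\theta|$. Thus every vector $d$ can be written as
$$d=\sum_i\delta_iZ_i,\qquad\max_i|\delta_i|\le|d|/(c_0n).\tag{8}$$
The weights $\rho(X_i)/n$ have imbalance $o_p(1)$, by the law of large numbers, Assumption 2 and $k=o(N)$. Correct them using (8). The result is positive because $\eta\le\rho\le1/\eta$.

(c) Let $d=\bar Z-\sum_ib_iZ_i$, take $\delta$ from (8), and choose $\epsilon_N\to0$ with $|d|=o_p(\epsilon_N)$. Put
$$v'=v+(1-\epsilon_N)\delta/\epsilon_N,\qquad b'=(1-\epsilon_N)b+\epsilon_Nv'.$$
Then $b'$ is exactly balanced, and $nv_i'=\rho(X_i)+o_p(1)$ uniformly in $i$. Both bounds follow from convexity and $\mathbb H\ge-1$. ∎

By (b), programs (1) and (4) have a positive feasible point. Their optimal values are at most a constant $C$ with high probability. Since $z\log z$ has slope $-\infty$ at zero, their solutions are positive. The first-order conditions then say that
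$$\log(nw_i)\text{ is linear in }Z_i,\qquad\log(na_i)+ka_i\text{ is affine in }\Phi_i.\tag{9}$$

**Lemma 2.** *Under the conditions of Theorem 1, for $(z,\kappa)=(w,0)$ and for $(z,\kappa)=(a,k)$,*
$$\|z\|\log N+\kappa\|z\|^2\le\Gamma+o_p(1).$$

**Proof.** Put $c_i=c^*(X_i)$, which is affine in $\Phi_i$. By (9) and the feasibility of $v$,
$$\kappa\|z\|^2+\sum_i(z_i-v_i)\{\log(nz_i)-c_i\}=\kappa\langle v,z\rangle=O_p(k/N).$$
Let $A=\{i:z_i>(\log N)^{-4}\}$. Uniformly on $A$, the summand equals $(1+o_p(1))z_i\log N$. By (7) and $\varphi\ge0$, the remaining summands add up to at least
$$-\sum_iv_i\varphi\{c_i-\log(nv_i)\}=-\Gamma+o_p(1).$$
Hence $\kappa\|z\|^2+\log N\sum_Az_i\le\Gamma+o_p(1)$. The claim follows from $\|z\|\le\sum_Az_i+(\log N)^{-2}$. ∎

**Proof of Theorem 1.**

*(a) An upper bound on the cost of the noise.* We first show that
$$\mathbb H(w)\le\mathcal O(a)+o_p(1).\tag{10}$$
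Let $B=\{N/(1+k)\}^{1/4}$, $A=\{i:na_i>B\}$ and $\zeta=\sum_Aa_iG_i$. By (6), $\sum_Aa_i=o_p(1)$.

The weights $a$ are independent of $G$. Given $a$, the variable $|\zeta|^2$ has mean at most $k\|a\|^2$ and variance at most $2k\|a\|^4$. By Lemma 2 the former is $O_p(1)$ and the latter is $o_p(1)$. So $|\zeta|^2\le k\|a\|^2+o_p(1)$.

Set $b_i=a_i$ on $A$. Off $A$, set
$$b_i=a_i\Lambda_i,\qquad\Lambda_i=\exp\{-\langle\zeta,G_i\rangle-|\zeta|^2/2\}.$$
Condition on everything except $(G_i)_{i\notin A}$. Then
$$E\Lambda_i=1,\qquad E\Lambda_iG_i=-\zeta,\qquad E\Lambda_i\log\Lambda_i=|\zeta|^2/2,$$
$$E\Lambda_i^2|Z_i|^2=\exp(|\zeta|^2)\,(1+|\Phi_i|^2+k+4|\zeta|^2).$$
Thus $\sum_ib_iZ_i$ has conditional mean $(1,\bar\Phi,\zeta\sum_Aa_i)$ and total variance $O_p\{B^2(1+k)/N\}=o_p(1)$. Since $|\bar G|=o_p(1)$, the imbalance of $b$ is $o_p(1)$.

Similarly, $\mathbb H(b)$ has conditional mean at most $\mathbb H(a)+|\zeta|^2/2$ and variance $O_p(B^2\log^2B/N)=o_p(1)$. Lemma 1(c) now gives (10).

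By (9), $\sum_i(w_i-a_i)\{\log(na_i)+ka_i\}=0$. Write $\vartheta=\sqrt k\|w\|$. Together with (10), this yields
$$D(w\|a)=\mathbb H(w)-\mathbb H(a)+k\langle w-a,a\rangle\le\frac{\vartheta^2}2-\frac k2\|w-a\|^2+o_p(1).\tag{11}$$

*(b) A lower bound on the cost of the noise.* For indices $N$ with $k\le\log N$, the theorem follows from Lemma 2. So assume $k>\log N$, and let $L=\log(n/k)\to\infty$. Split $w=w'+w''$, where $w'$ keeps the entries larger than $\sqrt L/k$.

Apply (6) at the levels $\sqrt L/k$ and $(nk)^{-1/2}$. With high probability,
$$|\operatorname{supp}w'|\le s:=\frac{(C+1)k}{L^{3/2}},\qquad k\|w''\|^2\le\beta^2:=\sqrt{\frac kn}+\frac{2(C+1)}{\sqrt L}\to0.$$
Since $s\log(3n/s)=o(k)$, (G1) and a union bound over supports give
$$\Big|\sum_iw_i'G_i\Big|\ge(1-o_p(1))\sqrt k\,\|w'\|\ge(1-o_p(1))(\vartheta-\beta).\tag{12}$$

Condition on everything except $G$, fix $\gamma>0$, and define
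$$M_\gamma=\sup_{x\ge0,\ \|x\|\le\beta/\sqrt k,\ |\xi|=1}\Big\{\sum_ix_i\langle G_i,\xi\rangle-\frac\gamma2\sum_ix_i-\frac{D(x\|a)}\gamma\Big\}.$$
The increment variance of this process between $(x,\xi)$ and $(\tilde x,\tilde\xi)$ is
$$\|x-\tilde x\|^2+\langle x,\tilde x\rangle|\xi-\tilde\xi|^2\le\|x-\tilde x\|^2+(\beta^2/k)|\xi-\tilde\xi|^2.$$
By (G2), we may replace its random part with $\langle h,x\rangle+(\beta/\sqrt k)\langle h',\xi\rangle$, for independent standard Gaussian vectors $h$ and $h'$. Maximizing over all $x\ge0$, one coordinate at a time, gives
$$EM_\gamma\le\beta+\frac1\gamma\sum_ia_iE\{\exp(\gamma h_i-\gamma^2/2)-1\}=\beta.$$
By (G3), $\operatorname{Var}M_\gamma\le\beta^2/k$. Hence $M_\gamma\le o_p(1)$.

Take $x=w''$. By Lemma 2,
$$D(w''\|a)\le D(w\|a)+\sqrt s\,\|a\|=D(w\|a)+o_p(1).$$
Balance gives $\sum_iw_i'G_i=\bar G-\sum_iw_i''G_i$. Combining these facts with (12), for each fixed $\gamma>0$,
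$$(1-o_p(1))\vartheta\le\frac\gamma2+\frac{D(w\|a)}\gamma+o_p(1).\tag{13}$$

*(c) Comparison.* By (11) and Lemma 2, $D(w\|a)\le\vartheta\sqrt{\Gamma+1}+o_p(1)$. Taking $\gamma=2\sqrt{\Gamma+1}$ in (13) shows that $\vartheta$ is at most a constant with high probability. For each fixed $\gamma$, (11) and (13) then give
$$k\|w-a\|^2\le(\vartheta-\gamma)^2+o_p(1).$$
Apply this on an arbitrarily fine finite grid of values of $\gamma$. ∎

**Proof of Theorem 2.** It suffices to consider subsequences along which $k/\log^2N$ has a limit in $[0,\infty]$. If the limit is zero, apply Lemma 2 to $w$; it also gives $k\|w\|^2=o_p(1)$. Otherwise, Theorem 1 gives $(\log N+\sqrt k)\|w-a\|=o_p(1)$, and we apply Lemma 2 to $a$.

Finally, $r_t$ solves $r\log N+kr^2=\Gamma_t$. At $r=(1+\epsilon)r_t$ the left side is at least $(1+\epsilon)\Gamma_t$, which gives the second claim. ∎

**Proof of Theorem 3.**

*Construction.* Add independent random signs $\xi_0,\xi_1$ to the covariates. With $Q_t$ from Proposition 1 and a small $\epsilon>0$, put
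$$\tilde Q_t=(1+\epsilon\xi_t)Q_t,\qquad g_t=\log(d\tilde Q_t/dP_t).$$
Then $g_t$ is bounded, $\tilde Q_t$ agrees with $P$ on $\mathcal C$, and
$$\tilde\Gamma_t:=Pg_t-\tilde Q_tg_t=\Gamma_t-\epsilon\operatorname{artanh}\epsilon.$$
Let $\tilde r_t>0$ solve $r\log N+kr^2=\tilde\Gamma_t$. Since $\tilde r_t\ge(\tilde\Gamma_t/\Gamma_t)r_t$, we can fix $\epsilon$ so that $\tilde r_t\ge(1-\varepsilon/2)r_t$.

Set $h_t=\log(N\tilde r_t)+k\tilde r_t$. Then $\tilde r_th_t\to\tilde\Gamma_t$ and $h_t=O(\log N+\sqrt k)$. Choose $M$ with $\log N+\sqrt k\ll M\ll\sqrt N$, taking $M=\log^2N$ when $k=0$.

Start from $\Phi=(g_0,g_1)$, with $S$ appended in the logistic case. The signs make its covariance nonsingular. In each group $t$, choose three units without using $G$ or the outcomes. Add $h_t$ to the coordinate $g_t$ of the first. Add $M$ and $-M$ to the coordinate $g_{1-t}$ of the other two. Assumption 2 holds because $M^2/N\to0$.

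Fix $t$ and call its first chosen unit $j$. Abbreviate $g=g_t$, $h=h_t$, $r=\tilde r_t$ and $y_i=\exp\{g(X_i)\}/n$. Define the bounded sequence
$$\mathcal V=\tilde Q_tg+r\log(Nr)+kr^2/2.$$

*The optimal value is at most $\mathcal V+o_p(1)$.* Start from the weights $y$ and replace $y_j$ by $r$. Let $\Delta=(P-\tilde Q_t)g_{1-t}$. Add weight $|\Delta|/M$ to the unit whose shift $\pm M$ has the sign of $\Delta$.

These weights have imbalance $o_p(1)$ in $(1,\Phi_i)$. The last addition changes $\mathcal O$ by $O_p(\log N/M+k/M^2)=o_p(1)$, and $k\|y\|^2=o_p(1)$. Their objective value is therefore $\mathcal V+o_p(1)$. Lemma 1(c), without noise, gives $\mathcal O(a)\le\mathcal V+o_p(1)$.

*Near-optimal weights load unit $j$.* Let $z$ be feasible for (4), with $\mathcal O(z)\le\mathcal V+o_p(1)$. By (6), $z_j=o_p(1)$. Balance gives
$$\sum_iz_ig(X_i)+z_jh=Pg+o_p(1).\tag{14}$$
Subtract (14) from $\mathcal O(z)$ and discard the ridge terms for $i\ne j$. This leaves
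$$\mathcal O(z)-Pg\ge D(z_{-j}\|y_{-j})+\psi(z_j)+o_p(1),\qquad\psi(u)=u\log(Nu)-u+\tfrac k2u^2-uh.$$
The convex function $\psi$ is minimized at $r$, and $Pg+\psi(r)=\mathcal V+o(1)$. Hence $D(z_{-j}\|y_{-j})=o_p(1)$.

Since $g$ is bounded, $\sum_iz_ig(X_i)=\tilde Q_tg+o_p(1)$. Now (14) gives $z_jh=\tilde\Gamma_t+o_p(1)$, that is, $z_j=(1+o_p(1))r$.

*Part (a).* Pass to subsequences as in Theorem 2. If $k=o(\log^2N)$, then (10) and Lemma 2 give $\mathcal O(w)\le\mathcal V+o_p(1)$, so we take $z=w$. Otherwise we take $z=a$, and Theorem 1 gives $|w_j-a_j|=o_p(k^{-1/2})=o_p(r)$. In both cases (5) follows.

*Part (b).* Add an independent covariate uniform on $[0,1]$. Assign the six shifts to six disjoint intervals of length $1/N$. Let $\Phi^{(N)}$ apply a shift whenever this covariate falls in the corresponding interval. Then $P|\Phi^{(N)}-\Phi|^q=O(M^q/N)$ for every $q>0$, which gives Assumption 2 and the moment claim.

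With probability tending to $\exp(-6)(\alpha_0\alpha_1)^3$, each interval contains exactly one unit and that unit has the required treatment. On this event the features coincide with those of part (a). ∎

**Proof of Theorem 4.** Part (b) follows from Theorem 2 and (2). For part (a), we work in group 1 with $k=0$.

*Construction.* The mean $PS$ lies strictly between the endpoints of the support of $S$. So there is a law $Q^\circ=x^\circ P_1$ with $\log x^\circ$ affine in $S$ and $Q^\circ S=PS$. By the proof of Proposition 1, $x^\circ\ne\rho_1$. Take $g=\rho_1-x^\circ$. Then
$$\Delta:=Pg-Q^\circ g=P_1g^2>0.$$
Independence of $V$ makes the covariance of $\Phi$ nonsingular. Write $x_i^\circ=x^\circ(X_i)$ and $L=\max_iV_i=\log n+O_p(1)$.

*The bulk of the weights.* Add weight $\Delta/L^p$ to $x^\circ/n$ at the unit attaining $L$. The resulting imbalance is $o_p(1)$. Because $p>1$, the entropy is $Q^\circ\log x^\circ+o_p(1)$. Lemma 1(c) gives $\mathbb H(w)\le Q^\circ\log x^\circ+o_p(1)$.

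Balance of $S$ gives $\sum_iw_i\log x_i^\circ=Q^\circ\log x^\circ+o_p(1)$. Hence $D(w\|x^\circ/n)=o_p(1)$ and $\sum_i|w_i-x_i^\circ/n|=o_p(1)$. Balance of $f_1$ then forces
$$\sum_iw_iV_i^p=EV^p+\Delta+o_p(1).\tag{15}$$

By (9), $nw_i=x_i^\circ\exp\langle\theta,Z_i\rangle$ for some $\theta$. The $\ell_1$ convergence implies
$$n^{-1}\sum_i\min(|\langle\theta,Z_i\rangle|,1)=o_p(1).$$
On the other hand, Lemma 1(a) and the bounded second moments give, for a large constant $R$ and all unit vectors $u$,
$$n^{-1}\sum_i\min(|\langle u,Z_i\rangle|,R)\ge c_0/2$$
with high probability. The first average is therefore at least $\min(|\theta|,1/R)\,c_0/2$, so $\theta=o_p(1)$. Since $g$ and $S$ are bounded, we obtain, uniformly in $i$,
$$nw_i=(1+o_p(1))\,x_i^\circ\exp(\lambda V_i^p),\qquad\lambda=o_p(1).\tag{16}$$
As $w_i\le1$, we also have $\lambda_+L^{p-1}\le1+o_p(1)$.

*The largest weights.* Choose $b\in(0,1)$ with $pb^p>1$, and $b'\in(b^{p-1},1)$. Let $J=\{i:V_i>bL\}$. With high probability, $\lambda V_i^p\le b'V_i$ for all $i\notin J$. Splitting at a fixed level $R$ and using (16),
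$$\sum_{i\notin J}w_iV_i^p\le EV^p+E\{V^p\exp(b'V)\mathbf 1(V>R)\}+o_p(1).$$
Let $R\to\infty$ and compare with (15). This gives $\sum_Jw_i\ge(\Delta-o_p(1))/L^p$.

Since $|J|=O_p(n^{1-b})$, (16) also gives $\sum_Jw_i\le O_p(n^{-b})\exp(\lambda_+L^p)$. Therefore $\lambda L^{p-1}\ge b-o_p(1)$. Fix $\kappa\in(1,pb^p)$. With high probability, every $i\in J$ satisfies
$$\lambda(L^p-V_i^p)\ge\lambda p(bL)^{p-1}(L-V_i)\ge\kappa(L-V_i).$$
By (16),
$$\frac{\Delta-o_p(1)}{L^p}\le\sum_Jw_i\le O_p(1)\,\max_iw_i\,\sum_i\exp\{-\kappa(L-V_i)\}.$$
The last sum is $O_p(1)$. Indeed, on the event $|L-\log n|\le R$ it is at most
$$\exp(\kappa R)\,n^{-\kappa}\sum_i\exp(\kappa V_i)\mathbf 1(V_i\le\log n+R),$$
whose expectation is bounded in $n$ because $\kappa>1$. This proves $1/\max_iw_i=O_p\{(\log N)^p\}$.

Given the covariates and treatments, $\hat\tau$ is Gaussian with standard deviation at least $\sigma\max_iw_i^1$. For any constant $K$, the conditional probability that $|\hat\tau-\tau|\le K(\log N)^{-p'}$ is therefore $O_p\{(\log N)^{p-p'}\}=o_p(1)$. Bounded convergence completes the proof. ∎
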